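\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=6.8in,top=1.18in,bottom=1.18in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\leftrightarrow}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\hd}{head}
\DeclareMathOperator{\diag}{diag}

\title{Proximal Identification with Unproxied Confounders:\\ A Complete Classification of Causal Diagrams}
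\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Proximal methods remove an unmeasured confounder with the help of proxy variables. A realistic causal diagram also contains confounders that have no proxy, and for such diagrams only sufficient conditions for identification are known. This paper considers an arbitrary diagram with any number of unrestricted hidden variables, a confounder with finitely many classes that affects every variable, and one proxy that may be directly associated with the exposure. We prove that every diagram has one of three graphically defined types. In the first, no effect of the exposure is generically identified. The second is the classical double negative control model, which identifies only total effects that are free of unproxied confounding. In every other diagram, if one suitably placed variable has enough states, the observed law generically determines the joint law with the confounder. Every causal question then has the same answer as if that confounder had been measured. Neither a second proxy nor any further conditional independence is needed, since a single Verma constraint can suffice. The exposure may be binary, and the recovery result extends to continuous variables. As an application, we determine which proxy restrictions are needed for the population intervention indirect effect.
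\end{abstract}

\section{Introduction}

Observational studies usually face two kinds of unmeasured confounding. One kind, such as underlying health status, affects nearly every variable and leaves traces in proxies. The other affects a few variables and has no proxy at all. When only the second kind is present, the ID algorithm decides which effects are identified \citep{shpitser2006,huang2006}. When both are present, several identification strategies are known, but there is no corresponding account of what can and cannot be learned.

The mediation model of \citet{bai2025} isolates this situation. A confounder $U$ acts on the exposure, mediator and outcome, and is handled by two proxies. A second confounder $V$ acts on the exposure and outcome, and is handled by a front-door argument. This raises a general question: given a proxy for $U$, in which diagrams can one proceed as though $U$ were observed, and what remains identified in the others?

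This paper answers the question for a finite-valued $U$. We keep the exposure proxy assumption of \citet{bai2025}, drop their outcome proxy assumption, and allow the rest of the diagram to be arbitrary.

\subsection{Prior works on identification by bridge functions}

\begin{example}\emph{\textbf{(Mediation with two kinds of confounder)}}\label{ex:mediation}
Alcohol use $A$ affects depression $Y$ directly and through a mediator $M$. A latent predisposition $U$ affects all three, and an unrecorded stressor $V$ affects $A$ and $Y$. An exposure proxy $Z$ and an outcome proxy $W$ are available for $U$ only \citep{bai2025}.
\end{example}

\citet{miao2018} identified total effects from two proxies, and \citet{dukes2023} extended their argument to natural indirect effects. \citet{bai2025} treated the population intervention indirect effect (PIIE) of \citet{fulcher2020} and the intervening variable effect of \citet{wen2024}, allowing for $V$. \citet{guo2026} gave further strategies for front-door diagrams with a confounded mediator. For general diagrams, the proximal ID algorithm \citep{shpitser2023} and the extended bridge functions of \citet{schott2026} provide sufficient conditions. When these conditions fail, it does not follow that the effect is unidentified.

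\subsection{Prior works on recovering a latent confounder}

\begin{example}\emph{\textbf{(A front door without an outcome proxy)}}\label{ex:verma}
Insurance coverage $W$ affects whether a drug is prescribed ($A$) and how much is taken ($M$). Coverage and prescription affect the outcome $Y$ only through $M$. An unrecorded symptom $V$ affects $A$ and $Y$, and a latent patient type $U$ affects everything. The only proxy is a variable $Z$ that depends on $U$ and $A$.
\end{example}

A second line of work recovers the joint law with $U$ from three conditionally independent measurements \citep{kruskal1977,allman2009,kuroki2014,deaner2023}; see \citet{guo2025} for a comparison with bridge functions. \citet{allman2015} classified binary networks with one hidden parent and at most four observed variables. They asked for general graphical rules and for results beyond directed acyclic graphs. \citet{gordon2023} proved recovery in large sparse networks without other hidden variables. These arguments rest on conditional independence. In Example~\ref{ex:verma}, the variables $W,A,M,Y$ satisfy no conditional independence, even given $U$.

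\subsection{Contribution}

\begin{itemize}
\item \textbf{Complete classification:} Theorem~\ref{thm:main} divides all diagrams into three types and determines, for every intervention on the exposure, what is lost by not observing $U$.
\item \textbf{Recovery from one proxy:} Outside two explicit families of diagrams, nothing is lost. In particular, the effect in Example~\ref{ex:verma} is generically identified.
\item \textbf{Continuous variables:} Theorem~\ref{thm:cont} extends the recovery result to nonparametric models for continuous covariates, mediators and outcomes.
\item \textbf{Consequences for mediation:} In Example~\ref{ex:mediation}, the PIIE ceases to be identified if $W$ affects the mediator, if $W$ affects the exposure, or if $Z$ and $V$ are both causes of the exposure.
\end{itemize}
All proofs are in the Appendix.

\section{Causal Diagrams with Proxied and Unproxied Confounders}

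\subsection{The model and the proxy}

A diagram $G$ consists of a directed acyclic graph on a set $\cV$ of at least two observed vertices, together with hidden variables $V_1,\dots,V_m$, each with a specified set of observed children. We write $i\bi j$ when $i\ne j$ share a hidden parent. The set of observed parents of vertices in $D$ is $\pa(D)$, and each vertex counts as its own ancestor. The observed variables are $X=(X_j)_{j\in\cV}$, and one of them is the exposure $A$. Except in Theorem~\ref{thm:cont}, $X_j$ has a finite number $N_j\ge2$ of states. We put $s=N_A$. The confounder $U$ and its proxy $Z$ are not vertices of $G$.

\begin{assumption}\emph{(Pervasive confounding)}:\label{asm:model}
$U$ takes a known number $k\geq 2$ of values, called classes. Given $U=u$, the hidden variables are independent with arbitrary laws, and each $X_j$ is drawn from an arbitrary kernel given its observed and hidden parents. All these laws and kernels may depend on $u$. The probabilities $\pi_u=\mathbb P(U=u)$ and $P_u(x)=\mathbb P(X=x\mid U=u)$ are positive.
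\end{assumption}

\begin{assumption}\emph{(Exposure proxy)}:\label{asm:proxy}
An observed finite-valued variable $Z$ with at least $k$ states satisfies $Z\indep X\mid U,A$.
\end{assumption}

Assumption~\ref{asm:proxy} is Assumption 1(i) of \citet{bai2025}, within a stratum of baseline covariates. An outcome proxy, if there is one, is simply a vertex of $G$. Put $F_u=\pi_uP_u$ and $K_u(z\mid a)=\mathbb P(Z=z\mid U=u,A=a)$. The law of $(U,X,Z)$ is described by $\theta=(F_u,K_u)_{u\le k}$, and the observed law is
\begin{equation}\label{eq:obs}
\mathbb P(X=x,Z=z)=\sum_{u=1}^kF_u(x)K_u(z\mid x_A).
\end{equation}

\subsection{Total, indirect and intervening effects}

An \emph{exposure intervention} $\alpha$ labels some of the edges leaving $A$ with exposure levels. A child reached by an edge labelled $a$ uses $a$ in place of $A$ in its kernel, and everything else is unchanged \citep{shpitser2016}. For an outcome set $Y\subseteq\cV$, the estimand $\Psi^\alpha$ is the resulting population law of $X_Y$.

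Labelling every edge with $a$ gives the law of the potential outcome under $A=a$. Including $A$ in $Y$ then gives effects on the treated. In Example~\ref{ex:mediation}, labelling only $A\to M$ with $0$ gives the intervening variable estimand. Its mean is the functional $\psi=\E[Y(A,M(0))]$ that determines the PIIE, under the independent errors interpretation of the diagram.

An edge $A\to j$ is \emph{relevant} if $j$ is an ancestor of a vertex in $Y$. The intervention is \emph{null} if no relevant edge is labelled, in which case $\Psi^\alpha$ is the observed law of $X_Y$. It is \emph{total} if all relevant edges carry one common label. An estimand is \emph{identified at $\theta$} if it takes the same value in all models that satisfy Assumptions~\ref{asm:model}--\ref{asm:proxy} and have the observed law~\eqref{eq:obs}.

\subsection{Equality constraints within a class}

A nonempty set $D\subseteq\cV$ is \emph{connected} if the edges $\bi$ between its members connect it. Let $\hd(D)$ be the set of members of $D$ with no child in $D$.

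\begin{definition}\label{def:param}
A connected set $D$ \emph{witnesses} $C$ if $\hd(D)\subseteq C\subseteq D\cup\pa(D)$. A set is \emph{parametrizing} if it is empty or has a witness. The family of parametrizing sets is $\cA$.
\end{definition}

Singletons and pairs joined by $\to$ or $\bi$ are parametrizing. Sets outside $\cA$ index the equality constraints of the diagram. These include conditional independences and the more general constraints of \citet{verma1990}.

Let $\cM$ be the cone of positive multiples of the positive laws that $G$ can generate within one class. We use the following known properties of the \emph{nested Markov model} \citep{tian2002,evans2018,evans2019,richardson2023}.

\begin{theorem}\emph{(\textbf{Nested Markov model}):}\label{thm:nested}
There is a cone $\cN\supseteq\cM$ with the following properties.

(i) $\cN$ consists of all positive functions $F(x)$ that satisfy a finite list of equations determined by $G$. Each says that an expression formed from $F$ by marginalization, products and quotients does not depend on certain coordinates. The same equations hold for densities generated by $G$ when variables are continuous.

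(ii) $\cN$ is an embedded analytic manifold. It is the image of an open subset of $\mathbb R^d$ under a polynomial map with a smooth rational inverse, where
\[
d=\sum_{C\in\cA}\ \prod_{j\in C}(N_j-1).
\]
\end{theorem}

A statement holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial in these coordinates and the proxy probabilities. The cone $\cM$ has nonempty interior in $\cN$ \citep{evans2018}, so the exceptional set is negligible within the causal model. Open sets of $\theta$ refer to the same coordinates.

\section{Identification in an Arbitrary Diagram}

\subsection{Three types of diagram}

\begin{definition}\label{def:types}
The diagram is of
\begin{itemize}
\item \emph{\textbf{Type I}} if $\cA$ is closed under inserting $A$ into a set and under deleting any ancestor of $A$ from a set;
\item \emph{\textbf{Type II}} if there is a nonempty $B\subseteq\cV\setminus\{A\}$ such that the sets outside $\cA$ are exactly the sets $\{A\}\cup C$ with $\emptyset\ne C\subseteq B$;
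\item \emph{\textbf{Type III}} otherwise.
\end{itemize}
A vertex $i\ne A$ is a \emph{pivot} if it belongs to some $C\notin\cA$ such that $A\notin C$ or $\{i,A\}\in\cA$.
\end{definition}

Types I and II are disjoint, since in Type II we have $\{b\}\in\cA$ and $\{b,A\}\notin\cA$ for $b\in B$. Lemmas~\ref{lem:typeII} and~\ref{lem:splice} give their meaning. In Type I, no equality constraint links different exposure levels; this includes diagrams with no equality constraint at all. In Type II, the only equality constraint is $A\indep X_B\mid U$. This is the model of \citet{miao2018} with outcome proxy $X_B$.

\subsection{The classification theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:model}--\ref{asm:proxy} hold and that $\alpha$ is not null.

\emph{(Part 1) (\textbf{Type I}):} $\Psi^\alpha$ is unidentified on a nonempty open set of $\theta$.

\emph{(Part 2) (\textbf{Type II}):} Consider the condition
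\begin{equation}\label{eq:cond}
\text{$\alpha$ is total, and no vertex $j$ with $j\bi A$ is an ancestor of a vertex in $Y$.}
\end{equation}
If~\eqref{eq:cond} holds and $X_B$ has at least $k$ states, then $\Psi^\alpha$ is identified at generic $\theta$. If~\eqref{eq:cond} fails, then $\Psi^\alpha$ is unidentified on a nonempty open set of $\theta$.

\emph{(Part 3) (\textbf{Type III}):} The diagram has a pivot. If some pivot has more than $ks$ states, then for generic $\theta$ the observed law determines the law of $(U,X,Z)$ up to a permutation of the classes.
\end{theorem}

The negative statements hold for all finite state spaces. In Part 3, every vertex other than one pivot may be binary. For a binary exposure, that pivot needs $2k+1$ states.

Part 3 is not confined to exposure interventions. Every population causal quantity has the same identified set as it would have if $U$ were measured. If the ID algorithm returns a formula $\phi$ for an effect in $G$, the population effect is $\sum_u\pi_u\phi(P_u)$, and this is identified. If the effect can only be bounded given $U$, the same bounds are valid and sharp without observing $U$.

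The idea of the proof is as follows. At each exposure level, the proxy reveals the linear span of $F_1,\dots,F_k$. Any competing class therefore has the form $F'=\sum_vh_v(x_A)F_v$, with only $ks$ unknown coefficients. If a true mixture of this form stayed in $\cN$ as the $F_v$ vary, then differently weighted tangent spaces of $\cN$ would agree up to fewer than $ks$ dimensions. A pivot forces a larger discrepancy. What remains is to match class labels across exposure levels. A curvature calculation shows that this fails exactly in Type I.

\subsection{Continuous variables and nondifferential proxies}

Now let some vertices other than $A$ take values in $[0,1]$, and let the hidden variables be uniform on $[0,1]$. Densities are taken with respect to uniform probability measures. Fix $\kappa>1$. Let $\Xi$ be the set of all class probabilities and kernels of the $X_j$ such that each $k\pi_u$ and each kernel density lies in $[1/\kappa,\kappa]$. With the $L^1$ distance, $\Xi$ is a complete metric space.

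\begin{theorem}\emph{(\textbf{Nonparametric recovery}):}\label{thm:cont}
Let $G$ be of Type III with a continuous pivot. Let $Z\indep X\mid U,A$ have any state space, with $K_1(\cdot\mid a),\dots,K_k(\cdot\mid a)$ linearly independent for each $a$. There is a dense $G_\delta$ subset of $\Xi$ on which the following holds. Every $k$-class model for $G$ and $Z$ with the same observed law, whose kernel densities for the $X_j$ are bounded away from zero and infinity, has the same law of $(U,X,Z)$ up to a permutation of the classes.
\end{theorem}

If the proxy is known not to depend on the exposure, the finite problem is easier and reduces to the classical trisecant lemma. Let $c(G)=\sum_{C\notin\cA}\prod_{j\in C}(N_j-1)$ be the number of independent equality constraints.

\begin{proposition}\label{prop:clean}
Strengthen Assumption~\ref{asm:proxy} to $Z\indep X\mid U$. If $c(G)\ge k$, then generically in this smaller model the observed law determines the law of $(U,X,Z)$ up to a permutation of the classes.
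\end{proposition}

\section{Applications}

Table~\ref{tab} applies Definition~\ref{def:types} to six diagrams. In each, $U$ affects every vertex and $Z$ satisfies Assumption~\ref{asm:proxy}. The first four rows concern the PIIE functional $\psi$, and the last two concern the total effect. All six estimands are identified when $U$ is observed.

\begin{table}[ht]
\centering\small
\begin{tabular}{cllcc}
\toprule
& Diagram & Sets outside $\cA$ & Type & Identified\\
\midrule
1 & $G_0$: $A\to M\to Y$, $A\to Y$, $A\bi Y$ & none & I & no\\
2 & $G_0$ with $W\to Y$ & $WA,\ WM,\ WAM$ & III & yes\\
3 & $G_0$ with $W\to Y$, $W\to M$ & $WA$ & II & no\\
4 & $G_0$ with $W\to Y$, $W\to A$ & $WM,\ WAM$ & I & no\\
\midrule
5 & $W\to A\to M\to Y$, $W\to M$, $A\bi Y$ & $WY,\ WMY$ & III & yes\\
6 & $W\to L\to A\to Y$, $W\bi A$, $W\bi Y$ & $LY,\ LAY$ & III & yes\\
\bottomrule
\end{tabular}
\caption{Generic identification with $U$ unobserved. In rows 2, 5 and 6, every vertex other than $A$ in the listed sets is a pivot, and one pivot is assumed to have more than $ks$ states.}
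\label{tab}
\end{table}

Row 2 encodes Assumption 1 of \citet{bai2025}. Rows 3 and 4 show that neither of its exclusion restrictions on $W$ can be dropped, whatever method is used. Row 5 is Example~\ref{ex:verma}, and row 6 is the napkin diagram of \citet{pearl2018}. Neither of these two diagrams implies a conditional independence. In row 5, the confounder is recovered from the fact that $\sum_aP_u(a\mid w)P_u(y\mid w,a,m)$ does not depend on $w$.

Assumption~\ref{asm:proxy} needs care when $V$ is present. Figure 2 of \citet{bai2025} contains the path $Z\to A\leftarrow V\to Y$, which is opened by conditioning on $A$. That figure therefore does not imply their Assumption 1(i). Their theorems are stated under the assumption and are not contradicted by this. Under the figure alone, however, identification is impossible.

\begin{proposition}\label{prop:collider}
Let $G$ be $G_0$ together with $Z\to A$ and $W\to Y$, with $A$ binary, and impose only Assumption~\ref{asm:model}. For every $k\ge2$ and all finite state spaces, $\psi$ is unidentified on a nonempty open set of $(F_1,\dots,F_k)$.
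\end{proposition}

Deleting $W\to Y$ restores generic identification if $N_W\ge k$ and $2(N_Z-1)(N_M-1)\ge k$. This is Proposition~\ref{prop:clean} with $W$ as the proxy, since the nonparametrizing sets among $Z,A,M,Y$ are $\{Z,M\}$ and $\{Z,A,M\}$.

\section{Comparison with \citet{bai2025}, \citet{guo2026} and \citet{allman2015}}

\citet{bai2025} and \citet{guo2026} prove identification in particular diagrams with two proxies. Theorem~\ref{thm:main} covers every diagram, requires one proxy, and proves converses. The positive half of Part 2 is the result of \citet{miao2018}. The theorem adds that their model is the only one, up to equality constraints and given enough states, in which an exposure effect is generically identified although $U$ cannot be recovered.

\citet{allman2015} found binary networks in which class labels can be switched separately at each value of an observed variable, and noted the consequences for causal effects. Type I is the general form of this phenomenon for the exposure. Unproxied confounders change the condition in an essential way. In the napkin diagram the constraint holds separately at each exposure level, and yet it links the levels, because its weights are computed from the whole population.

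The results have limits. The confounder is finite-valued with known $k$, whereas bridge functions also allow continuous confounders. Identification is generic, so it can fail under additional restrictions, such as a missing arrow from $U$. Given $U$, the proxy may be associated with the diagram only through the exposure. Finally, this paper does not construct estimators or analogues of the multiply robust theory of \citet{bai2025}.

\newpage
\appendix
\begin{center}
\LARGE Appendix
\end{center}

\section{Local structure of the model within a class}

\subsection{Perturbations of a product law}

This subsection adapts the tangent space construction of \citet{evans2018}. We need an exact formula that also tracks interventions and second derivatives.

Fix a positive product law $p=\prod_jp_j$. A \emph{contrast at $j$} is a function $c_j(x_j,x_{\pa(j)})$ with $\sum_{x_j}p_j(x_j)c_j=0$. For a connected set $D$, let $\xi_D$ range over the tensor product of the contrast spaces at $j\in D$. Put $f(\bigotimes_{j\in D}c_j)=\prod_{j\in D}c_j$. Define $f^\alpha$ in the same way after substituting, in each $c_j$, the label of $A\to j$ if there is one. Extend both maps linearly. A function \emph{lives on $D$} if it equals $f(\xi_D)$ for some $\xi_D$.

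\begin{lemma}\label{lem:perturb}
For all sufficiently small $\xi=(\xi_D)_D$, there is a one-class model for $G$, with kernels uniformly close to the $p_j$, whose laws before and after the intervention are
\[
P_\xi=p\sum_{\mathcal D}\prod_{D\in\mathcal D}f(\xi_D),\qquad
P^\alpha_\xi=p\sum_{\mathcal D}\prod_{D\in\mathcal D}f^\alpha(\xi_D).
\]
The sums run over all families $\mathcal D$ of pairwise disjoint connected sets, including the empty family.
\end{lemma}

\begin{proof}
Expand the $\xi_D$ in fixed bases of pure tensors, obtaining terms $\varepsilon_g\bigotimes_{j\in D_g}c_{g,j}$. Write $\varepsilon_g=\prod_{j\in D_g}\varepsilon_{g,j}$ with all factors small. For each $g$, choose a spanning tree of edges $\bi$ in $D_g$. For each edge $e$ of this tree, put an independent fair sign $\sigma_{g,e}$ into a hidden parent shared by its endpoints. Give $X_j$ the kernel
\[
p_j(x_j)\Big\{1+\sum_{g:\,j\in D_g}\varepsilon_{g,j}\,c_{g,j}\prod_{e\ni j}\sigma_{g,e}\Big\}.
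\]
Multiply the kernels and expand, so that each vertex selects at most one $g$. A term survives averaging over the signs exactly when each $g$ is selected by all vertices of $D_g$ or by none. This gives $P_\xi$. The same calculation with labels substituted gives $P_\xi^\alpha$.
\end{proof}

Let $\Lambda_j$ be the space of functions of $x_j$ with sum zero, and put
$\Lambda_C^p=\bigotimes_{j\in C}\Lambda_j\otimes\bigotimes_{j\notin C}\mathbb Rp_j$.
The space of all functions of $x$ is $\bigoplus_{C\subseteq\cV}\Lambda_C^p$. Fix a nowhere zero function $\omega_j(x_j)$ with mean zero under $p_j$, for example a centred indicator, and let $\omega_C=\prod_{j\in C}\omega_j$. Write $T_F$ for the tangent space of $\cN$ at $F$.

\begin{lemma}\label{lem:tangent}
(i) A product $\prod_{j\in D\cup\pa(D)}g_j(x_j)$ lives on the connected set $D$ whenever $g_j$ has mean zero for every $j\in\hd(D)$.

(ii) $T_p=\bigoplus_{C\in\cA}\Lambda_C^p$. The map $\xi\mapsto P_\xi$ is a submersion at $0$ into the probability laws in $\cN$. In particular, $\cM$ contains a neighbourhood of $p$ in $\cN$.
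\end{lemma}

\begin{proof}
For (i), give each $j\in\hd(D)$ the factor $g_j$. Give each other $j\in D$ the factor $\omega_j$, and pass $g_j/\omega_j$ to one of its children in $D$. For $j\in\pa(D)\setminus D$, pass $g_j$ to a child in $D$. The factors now held by each vertex multiply to a contrast.

By (i), the derivative of $P_\xi$ at $0$ has an image containing $\Lambda_C^p$ for every nonempty $C\in\cA$. Scaling supplies $\Lambda^p_\emptyset$. These dimensions add up to $d$, so (ii) follows from Theorem~\ref{thm:nested}.
\end{proof}

Let $\upsilon$ be the uniform law, and abbreviate $\Lambda_C=\Lambda_C^\upsilon$ and $T=T_\upsilon$. Unless stated otherwise we take $p=\upsilon$. A product $\prod_jg_j(x_j)$ has a nonzero component in $\Lambda_C$ exactly when $g_j$ is nonconstant for $j\in C$ and has nonzero sum for $j\notin C$.

We also use three immediate consequences of Definition~\ref{def:param}. If $D$ witnesses $C$ and $j\in C\setminus\hd(D)$, then $D$ witnesses $C\setminus\{j\}$. Such a $j$ is a proper ancestor of a member of $\hd(D)$. If two intersecting sets witness $C$ and $C'$, then their union witnesses $C\cup C'$.

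\subsection{Diagrams without a pivot}

\begin{lemma}\label{lem:typeII}
A diagram without a pivot is of Type I or II. In a diagram of Type II, $A$ has no observed parents, and $\cM$ is contained in the cone $\cI$ of positive functions under which $A\indep X_B$. Moreover, $\cM$, $\cN$ and $\cI$ coincide near $\upsilon$.
\end{lemma}

\begin{proof}
Let $B=\{j\ne A:\{j,A\}\notin\cA\}$. Having no pivot means that each set outside $\cA$ has the form $\{A\}\cup C$ with $\emptyset\neq C\subseteq B$. This holds in particular in Type II. If $B$ is empty, all sets are parametrizing and the type is I. Suppose that $B$ is nonempty.

We claim that if $\{i,j\}\notin\cA$, $c$ is a parent of $j$, and $\{i,j,c\}\in\cA$, then $j$ is an ancestor of $i$. Indeed, a witness $D$ of $\{i,j,c\}$ must have $c\in\hd(D)$, so $j\notin D$. Hence $j$ is a proper ancestor of $i$ or of $c$, and acyclicity excludes $c$.

A parent $c$ of $A$ lies outside $B$, so $\{A,b,c\}\in\cA$ for each $b\in B$. By the claim, if $A$ has a parent then $A$ is an ancestor of every $b\in B$. Likewise, if some $b\in B$ has a parent outside $B$, then $b$ is an ancestor of $A$. In that case $A$ has a parent, which gives a cycle. Thus $B$ contains all its ancestors, and consequently $A$ has no parents. There is no edge $A\bi b$ with $b\in B$, so $\cM\subseteq\cI$.

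The tangent space of the manifold $\cI$ at $\upsilon$ is the sum of all $\Lambda_C$ except those indexed by $\{A\}\cup C'$ with $\emptyset\ne C'\subseteq B$. By Lemma~\ref{lem:tangent}, none of these excepted sets is parametrizing. So the type is II, and $\cN$ and $\cI$ have the same dimension. A neighbourhood of $\upsilon$ in $\cN$ lies in $\cM\subseteq\cI$, and is therefore also a neighbourhood in $\cI$.
\end{proof}

\subsection{Diagrams that do not link the exposure levels}

Given one function $F^{(a)}$ for each exposure level $a$, their \emph{splice} is $x\mapsto F^{(x_A)}(x)$.

\begin{lemma}\label{lem:splice}
(i) If $\cN$ is closed under splicing, then $G$ is of Type I.

(ii) If $G$ is of Type I, every splice of members of $\cN$ sufficiently near $\upsilon$ belongs to $\cM$.
\end{lemma}

\begin{proof}
Let $S$ be the set of ancestors of $A$. Whenever $\cA$ is closed under inserting $A$, choose a witness $D_c$ of $\{c,A\}$ for each $c\in S$. Then $A\in\hd(D_c)$, since $A$ is not a proper ancestor of $c$.

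\emph{Proof of (i).} Let $F(\varepsilon,\eta)$ be a smooth family in $\cN$ through $\upsilon$, with first derivatives $\upsilon g$ and $\upsilon g'$ at the origin. Modulo $T$, its mixed second derivative depends only on $g$ and $g'$; this is the second fundamental form of $\cN$. Denote it by $\upsilon\,\mathrm{II}(g,g')$. By Lemma~\ref{lem:perturb}, $\mathrm{II}(g,g')=gg'$ if $g$ and $g'$ live on disjoint sets, and $\mathrm{II}(g,g')=0$ if they live on intersecting sets.

For any function $r(x_A)$, the family $x\mapsto F(r(x_A)\varepsilon,\eta)(x)$ consists of splices, so it lies in $\cN$. Hence $rT\subseteq T$ and $\mathrm{II}(rg,g')=r\,\mathrm{II}(g,g')$. The first relation shows that $\cA$ is closed under inserting and deleting $A$. The second, with the nowhere zero function $r=\omega_A$, gives the following rule.
\begin{quote}
$(\ast)$ Suppose that $g'$ lives on $D$, $g$ lives on $D_1$, and $\omega_Ag$ lives on $D_2$. If exactly one of $D_1,D_2$ meets $D$, then $gg'\in T$.
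\end{quote}

It remains to show that $C\cup\{b\}\in\cA$ implies $C\in\cA$, for $b\in S\setminus\{A\}$ and $A,b\notin C$. We use induction on the length of a shortest directed path from $b$ to $A$. Let $D$ witness $C\cup\{b\}$. We may assume $b\in D$, since otherwise $D$ witnesses $C$.

Suppose that $D$ and $D_b$ are disjoint. Apply $(\ast)$ with $g'=\omega_C\omega_b$, $g=\omega_b$, $D_1=\{b\}$ and $D_2=D_b$. Then $\omega_C\omega_b^2\in T$. This function has a nonzero component in $\Lambda_C$, so $C\in\cA$.

Suppose that $D$ meets $D_b$. Let $c$ follow $b$ on a shortest path to $A$. The set $D'=D\cup D_b\cup D_c$ witnesses $C\cup\{b,c,A\}$. If $c\in D'$, then $b\notin\hd(D')$, so $C\cup\{c,A\}\in\cA$. Deleting $A$, and deleting $c$ by induction if necessary, gives $C\in\cA$. If $c\notin D'$, then $g'=\omega_C\omega_b\omega_A/\omega_c$ lives on $D'$ by Lemma~\ref{lem:tangent}. The function $g=\omega_b\omega_c$ lives on $\{c\}$, and $\omega_Ag$ lives on $D_b\cup D_c\subseteq D'$. By $(\ast)$, $\omega_C\omega_A\omega_b^2\in T$. Thus $C\cup\{A\}\in\cA$, and again $C\in\cA$.

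\emph{Proof of (ii).} We construct a diagram $G^\sharp$, with cones $\cM^\sharp\subseteq\cN^\sharp$. Keep the directed edges of $G$, complete them acyclically within $S$, and add $A\to j$ for every $j\notin S$. Keep only the hidden variables with no child in $S$. For each connected component $\Delta$ of $S$, consider the vertices outside $S$ that are joined to $\Delta$ by $\bi$ in $G$. Give them one new common hidden parent, and add $\Delta\cup\pa(\Delta)$ to their observed parents, where $\pa$ refers to $G$.

In a model for $G$, the groups of hidden variables attached to different components $\Delta$ are independent given $X_S$, and independent of the remaining hidden variables. The conditional law of each group depends only on $X_{\Delta\cup\pa(\Delta)}$. It can therefore be simulated from these variables and the new hidden parent. Hence $\cM\subseteq\cM^\sharp$.

The cone $\cM^\sharp$ is closed under splicing. Indeed, the law of $X_S$ is unrestricted. Each hidden variable can carry an independent component for each model being spliced, and each vertex outside $S$ can use the kernel selected by $x_A$.

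Next, every parametrizing set of $G^\sharp$ lies in $\cA$. All subsets of $S$ do, because $\bigcup_{c\in S}D_c$ witnesses $S$ and members of $S$ may be deleted. Any other parametrizing set $C$ of $G^\sharp$ has a witness $D^\sharp$ disjoint from $S$. Let $D$ be the union of $D^\sharp$ and the components $\Delta$ joined to it in $G$. Then $D$ is connected in $G$, and
\[
\hd(D)\setminus S\subseteq C\subseteq D\cup\pa(D)\cup\{A\}.
\]
So $D$ witnesses $(C\setminus\{A\})\cup\hd(D)$ in $G$. We obtain $C$ from this set by deleting members of $S$ and possibly inserting $A$. Thus $C\in\cA$.

It follows that $\dim\cN^\sharp\le\dim\cN$. A neighbourhood $O$ of $\upsilon$ in $\cN$ lies in $\cM\subseteq\cN^\sharp$, so it is also a neighbourhood in $\cN^\sharp$. A splice of members of $O$ close to $\upsilon$ lies in $\cM^\sharp$ and is close to $\upsilon$. It therefore lies in $O\subseteq\cM$.
\end{proof}

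\section{Proofs of identification results}

\subsection{What the proxy reveals}

Write $F=(F_1,\dots,F_k)^T$ and $K=(K_1,\dots,K_k)^T$.

\begin{lemma}\label{lem:gauge}
Suppose that, at each level $a$, the $F_u$ are linearly independent and so are the $K_u(\cdot\mid a)$. If $\theta'$ has the same observed law as $\theta$, there are invertible matrices $H(a)$ with
\begin{equation}\label{eq:gauge}
F'(x)=H(x_A)F(x),\qquad K'(\cdot\mid a)=H(a)^{-T}K(\cdot\mid a),\qquad \one^TH(a)=\one^T .
\end{equation}
Conversely, for any $\theta$, a transformation of the form~\eqref{eq:gauge} preserves~\eqref{eq:obs}.
\end{lemma}

\begin{proof}
At level $a$, equation~\eqref{eq:obs} is a factorization of a matrix of rank $k$ through $\mathbb R^k$. Two such factorizations differ by an invertible matrix. Summing the second identity in~\eqref{eq:gauge} over $z$ gives the third. The converse follows by multiplication.
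\end{proof}

Positive product laws belong to $\cM$ and span all functions. The hypotheses of the lemma therefore hold generically whenever the variables other than $A$ jointly have at least $k$ states.

\subsection{Classes cannot be mixed}

\begin{proposition}\label{prop:rigid}
Let $i$ be a pivot with $N_i>ks$. For generic $F\in\cN^k$, if $h_1,\dots,h_k$ are functions of $x_A$ and $\sum_vh_vF_v\in\cN$, then at each level at most one $h_v$ is nonzero.
\end{proposition}

\begin{proof}
\emph{Step 1: an upper bound.} The set of $F$ for which the conclusion fails is semialgebraic, so it suffices to show that it has empty interior. Suppose otherwise. By semialgebraic choice \citep{bochnak1998}, an offending $h$ can be chosen as a smooth function of $F$ on a nonempty open set. Put $F'=\sum_vh_vF_v$.

Let $Q$ be the span of the $ks$ functions $1_{\{a\}}F_v$, where $1_I$ is the indicator of $x_A\in I$. Differentiating $F'$ with respect to $F_v$ gives $h_vT_{F_v}\subseteq T_{F'}+Q$. Since $F'$ lies in both $T_{F'}$ and $Q$,
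\begin{equation}\label{eq:upper}
\dim\sum_vh_vT_{F_v}\le d+ks-1 .
\end{equation}
We show that for generic $F$, and every offending $h$, the left side is at least $d+N_i-1$. This contradicts~\eqref{eq:upper}.

\emph{Step 2: reduction to one point.} Order the classes so that $h_1$ and $h_2$ are both nonzero at some level. Let $I_v$ be the set of levels at which $v$ is the first index with $h_v\ne0$. These sets partition the levels, because $F'>0$; some may be empty, but $I_1$ is not. There are finitely many orderings and partitions, so we may fix one of each.

Multiplying all $h_v$ by one nowhere zero function does not change the dimension in~\eqref{eq:upper}. We may thus assume $h_v=1$ on $I_v$. Then $h_1=1_{I_1}$ and $h_2=r+1_{I_2}$, where $r\neq0$ is supported on $I_1$. Restriction to $I_v$ annihilates $h_wT_{F_w}$ for $w<v$. So the left side of~\eqref{eq:upper} is at least
\[
\delta(F,r)=\dim\big\{1_{I_1}T_{F_1}+(r+1_{I_2})T_{F_2}\big\}+\sum_{v\ge3}\dim 1_{I_v}T_{F_v}.
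\]
Each $T_{F_v}$ is the column space of a polynomial Jacobian. Hence $\delta$ is the rank of a matrix whose entries are polynomials in $r$ and the coordinates of $F$, and we may allow complex values. Scaling $r$ by a nonzero constant does not change $\delta$, as one sees by rescaling all functions on $I_1$.

The condition $\delta<d+N_i-1$ thus defines a Zariski closed set of pairs $(F,[r])$, with $[r]$ in complex projective space. Its projection to $F$ is Zariski closed. It suffices to find one $F\in\cN^k$ such that $\delta(F,r)\ge d+N_i-1$ for every complex $r\ne0$ supported on $I_1$.

\emph{Step 3: the point.} Take $F_v=\upsilon$ for $v\ne2$. Take $F_2=p$, a positive product law in which no $p_j$ is uniform. Let $T_p^0$ consist of the members of $T_p$ that vanish on $I_2$. Then
\begin{equation}\label{eq:delta}
\delta=\sum_{v\ge1}\dim 1_{I_v}T_{F_v}+\dim\big\{(1_{I_1}T+rT_p^0)\big/1_{I_1}T\big\}.
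\end{equation}

For $C'\subseteq\cV\setminus\{A\}$, group the summands indexed by $C'$ and $C'\cup\{A\}$ in Lemma~\ref{lem:tangent}(ii). Together they form the tensor product of a space of dimension $\prod_{j\in C'}(N_j-1)$ with a space $E_{C'}$ of functions of $x_A$. This space is $0$, $\mathbb Rp_A$, $\Lambda_A$ or $\mathbb R^s$, according as neither set, only $C'$, only $C'\cup\{A\}$, or both are parametrizing. The numbers $\dim1_IE_{C'}$ are the same for all positive product laws. Moreover,
\[
\sum_v\dim1_{I_v}E_{C'}\ge\dim E_{C'},
\]
and the inequality is strict in the two middle cases if $I_1$ is not the set of all levels. So the first term of~\eqref{eq:delta} is at least $d$. If strict inequality occurs for some $C'\ni i$, it is at least $d+N_i-1$ and we are done.

Assume that this does not occur. We will find a nonzero function $e(x_A)$ such that the $(N_i-1)$-dimensional space
\[
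L=\Lambda_i\otimes e\otimes\bigotimes_{j\ne i,A}p_j
\]
lies in $rT_p^0$ and meets $1_{I_1}T$ only in zero. By~\eqref{eq:delta}, this finishes the proof. Let $C\notin\cA$ be a set that makes $i$ a pivot, and choose $a$ with $r(a)\ne0$. If $\{i,A\}\in\cA$, then $e=1_{\{a\}}$ gives $L\subseteq rT_p^0$.

\begin{itemize}
\item Suppose that $I_1$ is not the set of all levels. Applying our assumption to $C'=\{i\}$ gives $\{i,A\}\in\cA$. Applying it to $C'=C\setminus\{A\}$ gives $E_{C\setminus\{A\}}=0$. Take $e=1_{\{a\}}$. Every nonzero member of $L$ has a nonzero component in $\Lambda_C$, whereas no member of $1_{I_1}T$ does.
\item Suppose that $I_1$ contains all levels and $\{i,A\}\in\cA$. The same $e$ works, since no member of $T$ has a nonzero component in $\Lambda_C$.
\item Suppose that $I_1$ contains all levels and $\{i,A\}\notin\cA$. Then $A\notin C$ and $T_p^0=T_p$. Take $e=rp_A$, so that $L=r\Lambda^p_{\{i\}}$. If $e$ is nonconstant, every nonzero member of $L$ has a nonzero component in $\Lambda_{\{i,A\}}$. If $e$ is constant, every such member has a nonzero component in $\Lambda_C$. In both cases $L\cap T=0$. \qedhere
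\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 3}\label{app:part3}

A pivot exists by Lemma~\ref{lem:typeII}. By Lemma~\ref{lem:gauge}, it suffices to prove the following for generic $F\in\cN^k$: if the $H(a)$ are invertible with unit column sums and $H(x_A)F\in\cN^k$, then all $H(a)$ equal one permutation matrix. This property is unchanged by scaling $F$, so the normalization $\sum_u\pi_u=1$ plays no role.

By Proposition~\ref{prop:rigid}, each row of each $H(a)$ has at most one nonzero entry. Invertibility and the column sums make $H(a)$ a permutation matrix. If these matrices are not all equal, then $x\mapsto F_{\sigma(x_A)}(x)$ lies in $\cN$ for some nonconstant map $\sigma$ from levels to classes. There are finitely many such maps, and for each of them this is an algebraic condition on $F$. It remains to show that the condition does not hold on all of $\cN^k$.

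Suppose that it does, and let $I$ be a nonempty fibre of $\sigma$. Taking all but one of the $F_v$ equal shows that $\cN$ is closed under using one member on $I$ and another off $I$. By symmetry of the levels, this holds for every image of $I$ under a permutation. If it holds for two sets, applying the operations in succession shows that it holds for their intersection. Since $I$ is nonempty and proper, it holds for all singletons. Thus $\cN$ is closed under splicing. By Lemma~\ref{lem:splice}(i) the type is I, a contradiction. \qed

\subsection{Proof of the positive statement in Part 2}

Write $F_u(x)=\mu_u(x_A)R_u(x_{-A}\mid x_A)$, where $\mu_u(a)=\mathbb P(U=u,A=a)$. By Lemma~\ref{lem:typeII}, the $X_B$-marginal of $R_u(\cdot\mid a)$ does not depend on $a$. These $k$ marginals are generically linearly independent. For any competing model, Lemma~\ref{lem:gauge} gives
\[
R'(\cdot\mid a)=\Gamma(a)R(\cdot\mid a),\qquad \Gamma(a)=\diag\{\mu'(a)\}^{-1}H(a)\diag\{\mu(a)\}.
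\]
Taking $X_B$-marginals shows that $\Gamma(a)=\Gamma$ is constant. The column sums of $H$ give $\Gamma^T\mu'(a')=\mu(a')$ for every $a'$. Therefore
\begin{equation}\label{eq:miao}
\sum_u\mu_u(a')R_u(x_{-A}\mid a)
\end{equation}
is the same in both models, for all $a$ and $a'$.

Under~\eqref{eq:cond}, $A$ has no observed parents and shares no hidden parent with any other ancestor of $Y$. Within a class, $A$ is then independent of the hidden variables and noise that generate those ancestors. If $a$ is the common label, $\Psi^\alpha$ is thus the $Y$-marginal of~\eqref{eq:miao}, viewed as a law of $(a',x_{-A})$. \qed

\section{Proofs of nonidentification results}

\subsection{A common reduction}

Consider $\theta$ near a point at which $\pi$, all $P_u$ and all $K_u$ are uniform. By Lemma~\ref{lem:tangent}, every such $\theta$ arises from a model. Suppose, for a contradiction, that $\Psi^\alpha$ is identified on a dense subset of this neighbourhood.

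Choose an analytic local section $P\mapsto\xi(P)$ of the submersion in Lemma~\ref{lem:tangent}. Let $\phi(P)$ be the $Y$-marginal of $P^\alpha_{\xi(P)}$, an analytic function of $P$. If $\Psi^\alpha$ is identified at $\theta$, all one-class models with law $P_1$ have the same post-intervention law of $X_Y$, since any of them can be used for class 1. Submersions are open maps, so density and continuity give
\begin{equation}\label{eq:phi}
\phi(P_\xi)=\text{the $Y$-marginal of }P_\xi^\alpha\qquad\text{for all small }\xi .
\end{equation}
For the same reason, any continuous transformation $\theta\mapsto\theta'$ that stays in this neighbourhood and preserves the observed law satisfies
\begin{equation}\label{eq:inv}
\sum_u\pi_u\phi(P_u)=\sum_u\pi'_u\phi(P'_u)
\end{equation}
throughout its open domain, including at nongeneric points.

\subsection{Proof of Theorem~\ref{thm:main}, Part 1}

Let the relevant edge $A\to j_0$ have label $a$, and take a directed path $j_0\to\dots\to j_n\in Y$. Exchange classes 1 and 2, in both $F$ and $K$, at every level other than $a$. This preserves the observed law. By Lemma~\ref{lem:splice}(ii) it stays in the model, so~\eqref{eq:inv} applies.

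For small $\varepsilon>0$, consider one-class models of the following form. The exposure has a law near uniform and ignores its parents. The vertex $j_0$ has density $1+\lambda(x_A)\omega_{j_0}$ with $\lambda$ small. For $t\ge1$, the vertex $j_t$ has density $1+\varepsilon\omega_{j_t}\omega_{j_{t-1}}$. All other vertices are uniform. These are models $P_\xi$ with $\xi$ supported on singletons. After the intervention, the mean of $\omega_{j_n}$ is $\gamma\lambda(a)$ for a constant $\gamma>0$.

Take $A$ uniform in every class, $\lambda\equiv\varepsilon$ in class 1, $\lambda\equiv0$ in the others, and $\pi_1\ne\pi_2$. The exchanged classes have the same form and the same values of $\lambda(a)$, but
\[
\pi_1'=\pi_1/s+(1-1/s)\pi_2\ne\pi_1 .
\]
By~\eqref{eq:phi}, the two sides of~\eqref{eq:inv} give $\omega_{j_n}$ the different means $\gamma\varepsilon\pi_1$ and $\gamma\varepsilon\pi_1'$. \qed

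\subsection{Proof of the negative statement in Part 2}

For $t$ near $1$, let $\Gamma$ act as $\left(\begin{smallmatrix}t&1-t\\1-t&t\end{smallmatrix}\right)$ on classes 1 and 2 and as the identity on the rest. Put $R'=\Gamma R$ and $\mu'=\Gamma^{-T}\mu$. Define $K'$ by~\eqref{eq:gauge} with $H(a)=\diag\{\mu'(a)\}\Gamma\diag\{\mu(a)\}^{-1}$, which has unit column sums. Each $F'_u$ lies in $\cI$, and hence in $\cM$ by Lemma~\ref{lem:typeII}. So~\eqref{eq:inv} applies.

Let $\cI_0$ be the set of laws in $\cI$ under which $A$ is uniform. It is an open subset of an affine space. Take $\pi_1=\pi_2$, $P_1=P+\Delta$ and $P_2=P-\Delta$, with both laws in $\cI_0$. By~\eqref{eq:inv}, $\phi(P+\tau\Delta)+\phi(P-\tau\Delta)$ is constant for $\tau=2t-1$ near $1$. By analyticity it is constant on $[0,1]$. The second derivatives of $\phi$ along $\cI_0$ therefore vanish, and $\phi$ is affine on $\cI_0$ near $\upsilon$. Let $\ell$ be its linear part.

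Take pairwise disjoint sets $D_1,\dots,D_n$, each either a singleton other than $\{A\}$ or a pair $\{A,j\}$ with $A\bi j$. Let $\xi$ have the components $\varepsilon_1\xi_{D_1},\dots,\varepsilon_n\xi_{D_n}$ and no others. Since $A$ has no observed parents, $P_\xi\in\cI_0$. Comparing coefficients of $\varepsilon_1\cdots\varepsilon_n$ in~\eqref{eq:phi} gives
\begin{equation}\label{eq:ell}
\ell\Big(\upsilon\prod_{l}f(\xi_{D_l})\Big)=\text{the $Y$-marginal of }\ \upsilon\prod_lf^\alpha(\xi_{D_l}).
\end{equation}
We construct two products for which the left sides agree and the right sides differ.

Let the relevant edge $A\to j$ have label $a$. Since~\eqref{eq:cond} fails, there is an ancestor $j'\ne A$ of $Y$ such that either $A\bi j'$, or there is an edge $A\to j'$ not labelled $a$. Choose directed paths from $j$ and from $j'$ to $Y$ that are either disjoint or have the same endpoint.

To a path $j_0\to\dots\to j_q$, assign the singleton contrasts $\omega_{j_0},\ \omega_{j_1}/\omega_{j_0},\dots,\omega_{j_q}/\omega_{j_{q-1}}$. Their product is $\omega_{j_q}$, both before and after the intervention. If the two paths have the same endpoint, use the path from $j$ in the first product and the path from $j'$ in the second. If they are disjoint, use both paths in both products. In either case the two products equal the same nonzero function $w$ of the outcome variables other than $A$.

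Let $g(x_A)=1_{\{a\}}-1/s$. In the first product, multiply the contrast at $j$ by $g$. In the second, if $A\bi j'$, replace the singleton $\{j'\}$ by $\{A,j'\}$ with contrast $g$ at $A$. Otherwise multiply the contrast at $j'$ by $g$. Both products now equal $gw$.

After the intervention, the first product is $g(a)w$. The second is either $g(x_A)w$ or $g(a')w$ for some $a'\ne a$. The $Y$-marginals differ, whether or not $A\in Y$. This contradicts~\eqref{eq:ell}. \qed

\section{Proofs of the remaining results}

\subsection{Proof of Theorem~\ref{thm:cont}}

The densities $F_u$ are uniformly bounded on $\Xi$ and depend continuously, in $L^1$, on the point of $\Xi$. Let $\Xi_0$ be the open set on which they are linearly independent at every exposure level. Lemma~\ref{lem:gauge} holds there with the same proof.

For $n\ge1$, let $\mathcal B_n\subseteq\Xi$ consist of the points for which there are invertible matrices $H(a)$ with unit column sums and the following properties:
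\begin{itemize}
\item all $H(a)$ and their inverses have norm at most $n$;
\item the family $H$ has distance at least $1/n$ from each constant family of permutation matrices;
\item each entry of $H(x_A)F$ is at least $1/n$ and satisfies the equations of Theorem~\ref{thm:nested}(i), almost everywhere.
\end{itemize}
The first two conditions confine $H$ to a compact set. Marginalization, products and quotients are continuous in $L^1$ on functions bounded between fixed positive constants. Not depending on a coordinate is a closed condition. Hence $\mathcal B_n$ is closed. The conclusion of the theorem holds on the $G_\delta$ set $\Xi_0\setminus\bigcup_n\mathcal B_n$, and it remains to show that this set is dense.

Approximate any point of $\Xi$ by averaging its kernels over a fine dyadic grid in the continuous observed coordinates. The result lies in $\Xi$, and is equivalent to a finite-state model in which the pivot has more than $ks$ states. By Lemmas~\ref{lem:perturb} and~\ref{lem:tangent}, $\Xi$ also contains a model on the same grid whose $F$ is generic. Along the line segment between these two points of $\Xi$, the coordinates of $F$ are rational functions of the segment parameter. All but finitely many points of the segment are therefore generic.

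At such a point, $H(x_A)F$ is constant on grid cells. It satisfies the nested equations exactly when its table of cell masses does. By Appendix~\ref{app:part3}, the point lies in $\Xi_0$ and in no $\mathcal B_n$. \qed

\subsection{Proof of Proposition~\ref{prop:clean}}

The argument of Lemma~\ref{lem:gauge}, applied to the whole table of $(X,Z)$, gives $F'=HF$ with $H$ constant, invertible and with unit column sums. The complex projective closure of $\cN$ is irreducible and has codimension $c(G)$. It spans the ambient space, since it contains the product laws.

The generalized trisecant lemma states that, for an irreducible nondegenerate variety of codimension at least $k$, the span of $k$ general points meets the variety only in those points \citep{chiantini2002}. So each $F_u'$ is proportional to some $F_v$, and $H$ is a permutation matrix. \qed

\medskip
Step 1 in the proof of Proposition~\ref{prop:rigid} is modelled on the classical tangent space argument of Terracini for secant varieties; see again \citet{chiantini2002}. The trisecant lemma itself does not apply there. The coefficients depend on the exposure, and the law at a single exposure level may be unconstrained.

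\subsection{Proof of Proposition~\ref{prop:collider}}

Write $o=(z,w,a,m)$. Within each class,
\[
P_u(o,y)=P_u(z)P_u(w)P_u(a\mid z)P_u(m\mid a)P_u(y\mid o).
\]
The connected set $\{A,Y\}$ witnesses every set containing $Y$. Hence $G$ has the same parametrizing sets as the directed acyclic graph of this factorization. By Lemma~\ref{lem:tangent} and equality of dimensions, every law of this form near $\upsilon$ belongs to $\cM$.

The intervention changes only the kernel of $M$, which has no hidden parent within a class. Therefore
\[
\psi=\sum_u\sum_{o,y}y\,F_u(o,y)\frac{P_u(m\mid A=0)}{P_u(m\mid a)}.
\]
Fix $o$ with $a=1$, and fix two outcome values $y_0\ne y_1$. In class 1, move a small mass $\eta$ from $(o,y_0)$ to $(o,y_1)$. In class 2, move the same mass in the opposite direction. This preserves the observed law and changes only the kernels $P_u(y\mid o)$, so it stays in the model. It changes $\psi$ by
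\[
\eta(y_1-y_0)\left\{\frac{P_1(m\mid A=0)}{P_1(m\mid A=1)}-\frac{P_2(m\mid A=0)}{P_2(m\mid A=1)}\right\}.
\]
This is nonzero on a nonempty open set of class laws near $\upsilon$. \qed

\end{document}
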